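# Matricial approximations of higher dimensional free Brownian motions: an antithetic example and lower bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gilliers proved that square and rectangular blocks of an $N\times N$ unitary Brownian motion converge to free processes when their dimensions are proportional to $N$. We ask how accurately a path of unitary matrices can reproduce these limits, for words of bounded length and uniformly over times in $[0,1]$. Brownian motion has a root mean square error of order $N^{-1}$, and no Lévy process does better. We couple two Brownian motions so that their direct sum has error $N^{-2}(\log N)^{O(1)}$, plus the error made in rounding the ratios of the dimensions. Up to the logarithm, no direct sum of Lévy processes does better. For rectangular blocks and almost all limiting ratios, no path at all does better, up to a factor $N^{o(1)}$. For square blocks and arbitrary paths, our lower bound is only $N^{-3}$. The example rests on a strong Gaussian approximation of traces.

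**Contents.** 1. Introduction. 2. Extractions and their free limits. 3. Coloured diagrams and Wiener chaos. 4. Gaussian approximation of the extraction processes. 5. The antithetic model. 6. Lower bounds.

## 1. Introduction

This paper is about the accuracy of matrix models for free unitary Brownian motion and its higher dimensional versions. We first recall what is known.

Biane [1] showed that Brownian motion on the unitary group $\mathbb U(N)$ converges in non-commutative distribution to free unitary Brownian motion. Lévy [12] bounded the bias and the variance of normalised traces by $O(N^{-2})$. The fluctuations are of order $N^{-1}$ and asymptotically Gaussian, by work of Lévy and Maïda [13], Cébron and Kemp [2], and Dahlqvist [4]. Ulrich [18] cut the Brownian matrix into $n^2$ square blocks and obtained a free Lévy process on the unitary dual group; see also [3]. Gilliers [7] treated real and quaternionic matrices, as well as rectangular blocks whose dimensions satisfy $d_a/N\to r_a>0$.

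Fix one of the limits of [7]. Given a path of unitary matrices cut into blocks, we call *error* the largest difference between the normalised trace of a word in the blocks and its limiting value. The words have length at most a fixed $k$, and each letter carries its own time in $[0,1]$. The error is measured on the path itself, without averaging. Our first result says that the Brownian model can be improved by almost a factor $N$.

**Theorem 1.** *Fix the number of blocks and keep the ratios $d_a/N$ and $r_a$ bounded away from zero. Two unitary Brownian motions of dimension about $N/2$ can be coupled so that, for every fixed $k$, the root mean square error of their direct sum is at most a constant times*
$$\max_a|d_a/N-r_a|+N^{-2}(\log N)^{O(1)}.$$

The precise statement is Theorem 11. Our second result limits further improvement.

**Theorem 2.** *For $k\ge16$, the root mean square error of a Lévy process is at least $cN^{-1}$, and that of a direct sum of arbitrarily coupled Lévy processes is at least $cN^{-2}$.*

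*For $k\ge2$, rectangular extractions with $n\ge2$ parts and almost every $r$, the best error among all paths is the rounding error $\min_{\mathsf d}\max_a|d_a/N-r_a|$. This holds up to a factor $N^{o(1)}$ if $n=2$, and up to constant factors if $n\ge3$.*

See Theorem 12 and Corollary 13. The bound $cN^{-2}$ also holds for the averaged distribution studied in [7]. One case is not settled. When $d_a/N=r_a$ exactly, as for square blocks, we only locate the best error of an arbitrary path between $cN^{-3}$ and $N^{-2}(\log N)^{O(1)}$.

The closest work on improving matrix models is that of Davis [5]. He perturbs a fixed number of matrices so that freeness holds exactly up to degree $c\log N$. Here the degree is fixed, but a continuum of matrices must be controlled at once. We know of no earlier model whose uniform error is $o(N^{-1})$.

The main step is Theorem 8. It couples the unnormalised traces to a Gaussian field with error $N^{-1}(\log N)^{O(1)}$, uniformly in all the times, in the spirit of Komlós, Major and Tusnády [11]. The closest earlier statement is in [2], where mixed moments of finitely many traces are shown to be within $O(N^{-1})$ of Gaussian moments. We then attach one Brownian motion to the Gaussian field and another to its opposite. This is the principle of antithetic variates [8].

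Three ingredients of the coupling have known sources. Describing fluctuations by cyclic tensors comes from Mingo and Speicher [14]. The dyadic decomposition is Smolyak's [17]. Comparing martingale integrands to obtain Gaussian couplings is the method of Eldan, Mikulincer and Zhai [6]. What we add is a triangular rotation of the driving noise (Lemma 9). It aligns all scales at once from entrywise bounds on a Gram matrix.

### 1.1. Outline

Section 2 defines the extractions and their error. Section 3 develops the diagram estimates. The Gaussian approximation is proved in Section 4, and the example is built in Section 5. Section 6 contains the lower bounds.

## 2. Extractions and their free limits

### 2.1. Blocks and words

Fix $n\ge1$ and an equivalence relation $\sim$ on the set of *colours* $\{1,\dots,n\}$. A *dimension vector* $\mathsf d=(d_a)$ consists of positive integers and is constant on classes. We put $N=\sum_a d_a$ and $\rho=\mathsf d/N$. A *ratio vector* $r=(r_a)$ is positive, constant on classes and of sum one. We write $|\cdot|$ for the maximum norm of a vector. An $N\times N$ matrix $A$ is cut into blocks $A(a,b)$ of size $d_a\times d_b$.

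A *word* of length $|w|=k$ is a sequence $w=(t_j,\epsilon_j,a_j,b_j)_{j\le k}$ with $t_j\in[0,1]$, $\epsilon_j=\pm1$ and $b_j\sim a_{j+1}$, where $a_{k+1}=a_1$. For a path $U:[0,1]\to\mathbb U(N)$, set
$$w(U)=U_{t_1}^{\epsilon_1}(a_1,b_1)\cdots U_{t_k}^{\epsilon_k}(a_k,b_k).$$
Here $U_t^{-1}(a,b)$ is a block of $U_t^{-1}$. A single class gives the square extractions of [7]. The relation of equality gives its rectangular extractions, and a general relation gives its cluster process.

Let $B$ be a standard Brownian motion in the Hermitian matrices, for the scalar product $\operatorname{Tr}(XY)$. The unitary Brownian motion solves
$$dU_t=iN^{-1/2}U_t\,dB_t-\tfrac12U_t\,dt,\qquad U_0=I.$$

### 2.2. The limiting distribution

Let $(u_t)$ be a free unitary Brownian motion in a tracial probability space. Its increments $u_s^*u_t$ are free and stationary, and $\tau(u_t)=e^{-t/2}$. Let $(\mathsf e_{ab})_{a\sim b}$ be matrix units, free from $u$, with $\tau(\mathsf e_{ab})=\delta_{ab}r_a$. Define
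$$\tau_r(w)=\tau\big(u_{t_1}^{\epsilon_1}\mathsf e_{b_1a_2}\cdots u_{t_k}^{\epsilon_k}\mathsf e_{b_ka_1}\big),\qquad \mathsf m_r(w)=\tau_r(w)/r_{a_1}.$$
By [1] and the asymptotic freeness of unitarily invariant matrices from deterministic ones [15], Brownian motion satisfies
$$N^{-1}\,\mathbb E\operatorname{Tr}w(U)\longrightarrow\tau_r(w)\qquad\text{as }N\to\infty,\ \rho\to r.\tag{1}$$
Thus $\mathsf m_r$ is the limit studied in [7].

By the moment-cumulant formula, $\tau_r(w)$ is a polynomial in $r$ whose degree and coefficients are bounded in terms of $|w|$. It is also $\frac12$-Hölder in the times, because $\|u_t-u_s\|_2\le|t-s|^{1/2}$.

The *error* of a path $U$ with dimension vector $\mathsf d$ is
$$\mathcal E_k(U)=\sup_{|w|\le k}\big|d_{a_1}^{-1}\operatorname{Tr}w(U)-\mathsf m_r(w)\big|.$$

### 2.3. Conventions

In Sections 3 to 5, all ratio vectors, including $\rho$, have entries at least $\kappa>0$. Constants $C$ depend only on $n$, $\kappa$ and $k$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, and put
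$$L=1+\log N,\qquad p=2\lceil L\rceil,\qquad D=\lceil L^2\rceil.$$
In the intermediate statements we assume that $N$ is large, and in particular that $(pD+1)^{13}\le\kappa N/2$. In Theorems 8 and 11, smaller values of $N$ are covered by enlarging $C$.

## 3. Coloured diagrams and Wiener chaos

### 3.1. Multiple integrals

Equip $\Omega=[0,1]\times\{1,\dots,n\}^2$ with the product of Lebesgue and counting measure. For $\omega=(s,a,b)$, put $\bar\omega=(s,b,a)$ and
$$Y(d\omega)=(d_ad_b)^{-1/4}\,dB_s(a,b).$$
The only non-zero covariances between entries are
$$\mathbb E[Y_{xy}(d\omega)Y_{yx}(d\bar\omega)]=(d_ad_b)^{-1/2}\,ds.$$

A sequence $(\omega_1,\dots,\omega_m)$ is a *chain from $a$ to $b$* if $a\sim a_1$, $b_j\sim a_{j+1}$ for $j<m$, and $b_m\sim b$. The empty sequence is such a chain when $a\sim b$. Let $\mathcal F_{ab}$ be the direct sum over $m\ge0$ of the $L^2$ spaces of these chains. We call $m$ the *degree*. For $g\in\mathcal F_{ab}$ of degree $m$, the multiple Wiener–Itô integral
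$$W(g)=\int g(\omega_1,\dots,\omega_m)\,Y(d\omega_1)\cdots Y(d\omega_m)$$
is a $d_a\times d_b$ matrix. In degree zero it is $gI$. We have $W(g)^*=W(g^*)$, where $g^*(\omega_1,\dots,\omega_m)=\overline{g(\bar\omega_m,\dots,\bar\omega_1)}$.

Let $\gamma$ be a permutation of a finite set $H$. Call $\omega\in\Omega^H$ *$\gamma$-closed* if $b_h\sim a_{\gamma h}$ for every $h$. For $f\in L^2(\Omega^H)$ supported on such points, define the multiple integral
$$G_\gamma(f)=\int f(\omega)\prod_{(h_1\cdots h_l)\text{ cycle of }\gamma}\operatorname{Tr}\big(Y(d\omega_{h_1})\cdots Y(d\omega_{h_l})\big).$$
When $\gamma=(1\,2\cdots m)$ with $m\ge1$, we call $f$ a *cyclic kernel* and write $G(f)$. Both $W$ and $G$ extend linearly to sums of kernels of different degrees.

We use two standard facts [9, Chapters 5 and 7].

1. A multiple integral $Z$ of degree $m$ satisfies $\|Z\|_q\le q^{m/2}\|Z\|_2$ for $q\ge2$ (hypercontractivity).
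2. A product of multiple integrals is the sum of the multiple integrals of all contracted kernels. The sum runs over the partial pairings of the variables that never pair two variables of the same factor. Each contracted kernel has $L^2$ norm at most the product of the norms of the kernels.

### 3.2. The diagram formula

Suppose that $H=H_1\sqcup\dots\sqcup H_k$ and that $f_1\otimes\dots\otimes f_k$ is supported on $\gamma$-closed points. Define $G_\gamma(f_1;\dots;f_k)$ by expanding the traces in matrix entries and taking a separate multiple integral for each $H_j$.

A *diagram* is an involution $\alpha$ of $H$ whose transpositions join different sets $H_j$. Let $H_\alpha$ be its set of fixed points, and let $\gamma_\alpha$ be the first return map of $\gamma\alpha$ to $H_\alpha$. A *face* is a cycle of $\gamma\alpha$ disjoint from $H_\alpha$. The *defect* of $\alpha$ is
$$\theta(\alpha)=\#\{\text{pairs}\}-\#\{\text{faces}\}.$$
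Let $F_1(\alpha)$ count the faces of length one, and let $P(\alpha)$ count the paired points that lie on no face. Then
$$2\theta(\alpha)=\sum_{\text{faces }\phi}(|\phi|-2)+P(\alpha).\tag{2}$$

**Lemma 3.** *We have $G_\gamma(f_1;\dots;f_k)=\sum_\alpha G_{\gamma_\alpha}(f_\alpha)$. To obtain $f_\alpha$ from $\bigotimes_j f_j$, set $\omega_{\alpha h}=\bar\omega_h$ on each pair and integrate one variable per pair against the weight*
$$c_\alpha=\prod_{h\notin H_\alpha}d_{a_h}^{-1/2}\prod_{\text{faces }\phi}d_\phi,$$
*where $d_\phi$ is the common value of $d_{a_h}$ on $\phi$. Moreover,*
$$\|f_\alpha\|\le\kappa^{-F_1(\alpha)/2}(\kappa N)^{-\theta(\alpha)}\prod_j\|f_j\|.\tag{3}$$

*Proof.* Give the letter $h$ the row index $x_h$ and the column index $x_{\gamma h}$. Contracting $h$ with $\alpha h$ forces $x_h=x_{\gamma\alpha h}$ and $a_h\sim a_{\gamma\alpha h}$, and the same at $\alpha h$. It contributes the factor $(d_{a_h}d_{a_{\alpha h}})^{-1/2}$. Each face leaves one free index. The column index of $h\in H_\alpha$ becomes the row index of $\gamma_\alpha h$. This proves the formula.

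A face $\phi$ contributes $d_\phi^{1-|\phi|/2}$ to $c_\alpha$. The exponents in $c_\alpha$ add up to $-\theta$, and only the faces of length one have a positive exponent. Hence $c_\alpha\le N^{F_1/2}(\kappa N)^{-\theta-F_1/2}$. The contraction bound, applied to the $|f_j|$, gives (3). ∎

The number of diagrams with a given defect is polynomial in the degree.

**Lemma 4.** *Suppose that $|H|=K$ and that $\gamma$ has $q$ cycles. At most $(K+1)^{q+12\theta+8F}$ diagrams have defect $\theta$ and satisfy $F_1\le F$.*

*Proof.* Call a paired point *regular* if it lies on a face of length two, and let $S$ be the set of the other paired points. Since $l\le3(l-2)$ for $l\ge3$, formula (2) gives $|S|\le6\theta+4F$. It therefore suffices to recover $\alpha$ from $S$, from $\alpha|_S$, and from its value at one prescribed point of each cycle of $\gamma$.

Suppose that $\alpha h$ is known. Then we know whether $h$ is regular. If it is, then $(\gamma\alpha)^2h=h$, so $\alpha(\gamma^{-1}h)=\gamma\alpha h$.

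If $h$ is not regular, put $h'=\gamma^{-1}h$. When $h'$ is paired, its partner lies on the same cycle of $\gamma\alpha$ as $h$, and so belongs to $S$. Thus either $h'\in\alpha(S)$, and $\alpha h'$ is known, or $h'$ is fixed.

Going backwards around each cycle of $\gamma$ recovers $\alpha$. ∎

**Lemma 5.** *If $|H|\le D$ and $\gamma$ has $q$ cycles, then $\|G_\gamma(f)\|_p\le2(pD+1)^q\|f\|$.*

*Proof.* The conjugate of $G_\gamma(f)$ is $G_{\gamma^{-1}}$ applied to a kernel of the same norm. Apply Lemma 3 to the $p$ factors of $|G_\gamma(f)|^p$. Only diagrams without fixed points contribute to the expectation.

A face $\{h\}$ would pair $h$ with its predecessor, which belongs to the same factor. Hence $F_1=0$, and $\theta\ge0$ by (2). Lemma 4 now gives
$$\mathbb E|G_\gamma(f)|^p\le\|f\|^p\sum_{\theta\ge0}(pD+1)^{pq+12\theta}(\kappa N)^{-\theta}\le2(pD+1)^{pq}\|f\|^p.\qquad∎$$

### 3.3. Traces of products

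**Proposition 6.** *Let $g_j\in\mathcal F_{a_jb_j}$, $j\le k$, be homogeneous and of total degree $K$, with $b_j\sim a_{j+1}$ cyclically. Then*
$$\operatorname{Tr}\big(W(g_1)\cdots W(g_k)\big)=N\,\Theta_\rho(\mathbf g)+G(\Lambda_\rho(\mathbf g))+R.$$
*The scalar $\Theta_\rho(\mathbf g)$ and the cyclic kernel $\Lambda_\rho(\mathbf g)$ are multilinear and depend on $\mathsf d$ only through $\rho$. The kernel has degree at most $K$, and*
$$|\Theta_\rho(\mathbf g)|+\|\Lambda_\rho(\mathbf g)\|+\frac{\|\Lambda_\rho(\mathbf g)-\Lambda_{\rho'}(\mathbf g)\|}{|\rho-\rho'|}\le C(K+1)^C\prod_j\|g_j\|.\tag{4}$$
*If $K\le D$, then $\|R\|_p\le CL^CN^{-1}\prod_j\|g_j\|$.*

*Proof.* If $K=0$, only the first term is present. Otherwise apply Lemma 3 with $\gamma$ a single cycle. A face of length one must be the first letter of one of the factors, so $F_1\le k$.

Multiplication by a transposition changes the number of cycles by one. The number of cycles of $\gamma\alpha$ is the number of faces plus the number $q_\alpha$ of cycles of $\gamma_\alpha$. Therefore
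$$q_\alpha\le\theta(\alpha)+1,\qquad q_\alpha\equiv\theta(\alpha)+1\pmod 2.$$

Diagrams of defect $-1$ thus give constants, whose sum we call $N\Theta_\rho$. Diagrams of defect $0$ give single traces. We list their variables along $\gamma_\alpha$, starting from the least one, and call the sum of their kernels $\Lambda_\rho$.

The weight $c_\alpha$ is $N^{-\theta}$ times a monomial in the $\rho_a^{\pm1/2}$ with at most $3K$ factors. This gives the stated dependence on $\mathsf d$, and defines $\Theta_\rho$ and $\Lambda_\rho$ for every ratio vector. The logarithmic derivatives of the monomial are at most $CK$. So (4) follows from (3) and Lemma 4.

By Lemmas 4 and 5, the remaining diagrams contribute at most
$$2\kappa^{-k/2}(pD+1)^{8k+2}\sum_{\theta\ge1}\Big(\frac{(pD+1)^{13}}{\kappa N}\Big)^\theta\prod_j\|g_j\|$$
in $L^p$. ∎

Let $\mathcal H=\bigoplus_{a,b}\mathcal F_{ab}$, with the involution $(g^*)_{ab}=(g_{ba})^*$. For $g\in\mathcal H$ of finite degree, let $\mathbf W(g)$ be the $N\times N$ matrix with blocks $(d_ad_b)^{-1/4}W(g_{ab})$. Then $\mathbf W(g^*)=\mathbf W(g)^*$. On any fixed pair of vectors, this random map is almost isometric.

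**Lemma 7.** *There is $\varepsilon_N\le CL^C/N$, with $C$ depending only on $n$ and $\kappa$, such that for all $g,h\in\mathcal H$ of degree at most $D$,*
$$\big\|\operatorname{Tr}(\mathbf W(g)\mathbf W(h)^*)-\langle g,h\rangle\big\|_p\le\varepsilon_N\|g\|\,\|h\|.$$

*Proof.* Apply Proposition 6 with $k=2$ to homogeneous components of $g_{ab}$ and $(h_{ab})^*$. A diagram of defect $-1$ has no fixed points. By (2), it has two faces of length one, and all its other faces have length two.

The rule for regular points in Lemma 4 then shows that the two degrees are equal, and that the two strings are paired in reverse order. The weight of this diagram is $\sqrt{d_ad_b}$. So $N\Theta_\rho$ is $\sqrt{d_ad_b}$ times the scalar product of the components. This also holds in degree zero.

By (4) and Lemma 5, the other two terms have $L^p$ norm at most $CL^C\|g\|\|h\|$. Divide by $\sqrt{d_ad_b}\ge\kappa N$, and sum over colours and degrees. ∎

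## 4. Gaussian approximation of the extraction processes

Put $\mathcal K=L^2([0,1];\mathcal H)$. This space does not depend on $\mathsf d$. Let $\beta$ be an isonormal Gaussian process on the real subspace of self-adjoint elements of $\mathcal K$, extended complex linearly. This section proves the following theorem.

**Theorem 8.** *There are vectors $h_w^\rho\in\mathcal K$ such that the centred Gaussian field $\Gamma_\rho(w)=\beta(h_w^\rho)$ has a version continuous in the times, with $\|\sup_{|w|\le k}|\Gamma_\rho(w)|\|_2\le C$, and such that the following holds. For every dimension vector with $d_a\ge\kappa N$, the unitary Brownian motion $U$ can be coupled with $\beta$ so that, for every $k$,*
$$\Big\|\sup_{|w|\le k}\big|\operatorname{Tr}w(U)-N\tau_\rho(w)-\Gamma_\rho(w)\big|\Big\|_2\le\frac{CL^C}{N}.$$

We first couple a general family of stochastic integrals to $\beta$. We then write the traces as such integrals, and finally estimate the cost of the coupling for them.

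### 4.1. Rotating the noise

Call $h\in\mathcal K$ *adapted* if, for almost every $s$, the kernel $h(s)$ is supported on chains whose times are all less than $s$. For an adapted $h$ of bounded degree, put
$$\mathcal I(h)=\int_0^1\operatorname{Tr}\big(\mathbf W(h(s))\,dB_s\big).$$

**Lemma 9.** *Let $h_1,\dots,h_Q$ be adapted, self-adjoint and of degree at most $D$. Let $\sigma_j(h)$ be the distance from $h$ to the span of $h_1,\dots,h_{j-1}$. There is a coupling of $B$ and $\beta$ such that every $h$ in the real span of $h_1,\dots,h_Q$ satisfies*
$$\|\mathcal I(h)-\beta(h)\|_p\le3p^{3/2}\varepsilon_N\Big(\sum_{j\le Q}\sigma_j(h)^2\Big)^{1/2}.$$

*Proof.* Cut $[0,1]$ into $M$ equal intervals. Consider the functions that are constant on each interval, with a value supported on times before that interval. The orthogonal projection $\Pi_M$ onto these functions preserves degree and self-adjointness, and $\Pi_Mh\to h$ when $h$ is adapted.

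At fixed $N$, the maps $\mathcal I$ and $\beta$ are continuous into $L^p$ on adapted kernels of degree at most $D$. For large $M$, replacing $h$ by $\Pi_Mh$ therefore costs at most $\varepsilon_N\|h\|=\varepsilon_N\sigma_1(h)$ on our finite-dimensional span. Projecting both $h$ and the list does not increase any $\sigma_j$. So we may assume that the $h_j$ are step functions of this kind, and prove the bound with $2$ in place of $3$.

Write $h[i]$ for the value of $h$ on the $i$-th interval, and $\Delta_iB$ for the increment of $B$ on it. Apply the Gram–Schmidt procedure to $h_1[i],\dots,h_Q[i]$, discarding dependent vectors. This gives a deterministic orthonormal basis $(v_j)$ of their real span $\mathcal V_i$.

Let $A$ be the restriction of $\mathbf W$ to $\mathcal V_i$. It takes Hermitian values and is measurable at the start of the interval. Let $T$ be the operator that is upper triangular in the basis $(v_j)$ and satisfies $T+T^*=A^*A-1$. Then
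$$A^*A+T^*T=(1+T)^*(1+T).$$
Hence there is an isometry $O$ from $\mathcal V_i$ into the direct sum of the Hermitian matrices and $\mathcal V_i$ such that
$$O(1+T)g=(Ag,Tg)\qquad(g\in\mathcal V_i).$$
Indeed, this formula defines $O$ on the range of $1+T$, and Gram–Schmidt extends it measurably.

Take an independent Gaussian vector $\zeta_i$ in $\mathcal V_i$ with covariance $1/M$, and set $\xi_i=O^*(\Delta_iB,\zeta_i)$. Given the past, $\xi_i$ is a centred Gaussian vector with covariance $1/M$. So the $\xi_i$ are independent, and
$$\beta(h)=\sum_i\langle h[i],\xi_i\rangle$$
is isonormal on the step functions with $h[i]\in\mathcal V_i$. Extend $\beta$ to the orthogonal complement by independent Gaussian variables.

The definition of $O$ gives
$$\operatorname{Tr}(Ag\,\Delta_iB)-\langle g,\xi_i\rangle=\langle Tg,\xi_i-\zeta_i\rangle.\tag{5}$$
If $g=\sum_jg_jv_j$, then
$$\langle Tg,v_j\rangle=\Big\langle(A^*A-1)\Big(\tfrac12g_jv_j+\sum_{l>j}g_lv_l\Big),v_j\Big\rangle.$$
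By Lemma 7, this has $L^p$ norm at most $\varepsilon_N$ times the distance from $g$ to the span of $v_1,\dots,v_{j-1}$. That span contains $h_1[i],\dots,h_{j-1}[i]$.

Let $\eta_i$ be the quantity (5) for $g=h[i]$. Conditioning on the past and using Minkowski's inequality, we get
$$\|\eta_i\|_p^2\le\frac{4p\,\varepsilon_N^2}{M}\sum_{j\le Q}\operatorname{dist}\big(h[i],\operatorname{span}(h_1[i],\dots,h_{j-1}[i])\big)^2.$$
The sum of these bounds over $i$ is at most $4p\,\varepsilon_N^2\sum_j\sigma_j(h)^2$. The $\eta_i$ are martingale differences with sum $\mathcal I(h)-\beta(h)$. The inequality $\|\sum_i\eta_i\|_p\le p(\sum_i\|\eta_i\|_p^2)^{1/2}$, which follows from those of Burkholder and Minkowski, ends the proof. ∎

### 4.2. Expansion of the traces

Iterating the equation of $U$ gives
$$e^{t/2}U_t=\sum_{m\ge0}i^mN^{-m/2}\int_{s_1<\dots<s_m<t}dB_{s_1}\cdots dB_{s_m}.\tag{6}$$
The $m$-th term has mean square Hilbert–Schmidt norm $Nt^m/m!$. In blocks, $U_t(a,b)=\sum_mW(g_t^m)$, where $g_t^0=e^{-t/2}\delta_{ab}$ and
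$$g_t^m=i^me^{-t/2}\,\mathbf 1_{\{s_1<\dots<s_m<t\}}\,\mathbf 1_{\{a_1=a,\ b_j=a_{j+1}\,(j<m),\ b_m=b\}}\prod_{j=1}^m(\rho_{a_j}\rho_{b_j})^{1/4}.$$
The blocks of $U_t^{-1}$ have the adjoint kernels. Since $\sum_a\rho_a=1$,
$$\|g_t^m\|\le\frac1{\sqrt{m!}},\qquad\|g_t^m-g_s^m\|\le\frac{1+\sqrt m}{\sqrt{m!}}\,|t-s|^{1/2},\qquad\|\partial_{\rho_c}g_t^m\|\le\frac{Cm}{\sqrt{m!}}.\tag{7}$$

For a cyclic kernel $f$ of degree $m$, define an adapted element $\nabla f\in\mathcal K$ as follows. With $\omega=(s,a,b)$, the $(b,a)$ component of $\nabla f(s)$ is the function
$$(\omega_1,\dots,\omega_{m-1})\longmapsto\mathbf 1_{\{s_1,\dots,s_{m-1}<s\}}\sum_{j=1}^mf(\omega_j,\dots,\omega_{m-1},\omega,\omega_1,\dots,\omega_{j-1}).$$
Split the integral $G(f)$ according to which variable has the largest time. Cyclicity of the trace and the Cauchy–Schwarz inequality give
$$G(f)=\mathcal I(\nabla f),\qquad\|\nabla f\|\le\sqrt m\,\|f\|.$$

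Let $w$ have length $k$. For $\mathbf m\in\mathbb N^k$, let $\mathbf g_w^{\mathbf m}$ be the tuple of kernels of its letters in the degrees $m_1,\dots,m_k$. Put
$$h_w^\rho=\sum_{\mathbf m}\nabla\Lambda_\rho(\mathbf g_w^{\mathbf m}),$$
and let $\tilde h_w$ be the same sum restricted to $\sum_jm_j\le D$. By (4) and (7), the series converges absolutely. If $w'$ differs from $w$ only in its times, then
$$\|h_w^\rho\|\le C,\qquad\|h_w^\rho-h_{w'}^\rho\|\le C|\mathbf t-\mathbf t'|^{1/2},\qquad\|h_w^\rho-h_w^{\rho'}\|\le C|\rho-\rho'|.\tag{8}$$
By Kolmogorov's criterion [10], $\Gamma_\rho$ has a version whose supremum and $\frac13$-Hölder constant, on words of length at most $k$, are bounded by $C$ in $L^2$.

**Lemma 10.** *For $|w|\le k$, we have $\|h_w^\rho-\tilde h_w\|\le C/N$ and*
$$\|\operatorname{Tr}w(U)-N\tau_\rho(w)-\mathcal I(\tilde h_w)\|_p\le CL^C/N.$$

*Proof.* We may assume $|w|=k$. Expand each letter by (6). If $K=\sum_j m_j$, then $\prod_jm_j!\ge K!/k^K$. By Hölder's inequality and hypercontractivity, the terms with $K>D$ contribute at most
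$$N^{(k+1)/2}\sum_{K>D}(K+1)^k\frac{(k^2p)^{K/2}}{\sqrt{K!}}$$
in $L^p$. Since $p=O(L)$ and $D\ge L^2$, this is smaller than any fixed power of $1/N$ for large $N$. By (4) and (7), the same holds for the tails of the series of the $\Theta_\rho$ and of the $\nabla\Lambda_\rho$.

Apply Proposition 6 to the at most $(D+1)^k$ other terms. We obtain the lemma with $\sum_{\mathbf m}\Theta_\rho(\mathbf g_w^{\mathbf m})$ in place of $\tau_\rho(w)$. To identify this sum, use the estimate for the dimension vectors $j\mathsf d$, take expectations, and let $j\to\infty$ in (1). ∎

### 4.3. Dyadic decomposition and conclusion

*Proof of Theorem 8.* Put $J=\lceil10\log_2N\rceil$. A *grid word* is a word whose times lie in $2^{-J}\mathbb Z$. For such a time, set $t^{[l]}=2^{-l}\lfloor2^lt\rfloor$ and write
$$g_t^m=g_{t^{[0]}}^m+\sum_{l=1}^J\big(g_{t^{[l]}}^m-g_{t^{[l-1]}}^m\big).$$
The term of index $l$ depends on $t$ only through $t^{[l]}$. For a grid word of length $k$, multilinearity gives
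$$\tilde h_w=\sum_{\mathbf l\in\{0,\dots,J\}^k}\tilde h_{w,\mathbf l}.$$
Call $\ell=l_1+\dots+l_k$ the *level* of a term. By (4) and (7), $\|\tilde h_{w,\mathbf l}\|\le C2^{-\ell/2}$. For fixed $\mathbf l$, this term takes at most $C2^\ell$ values as $w$ varies.

For each $k\le N$, list the self-adjoint real and imaginary parts of these values by increasing level. Merge the lists by putting the $j$-th entry of the $k$-th list in position $2^{k-1}(2j-1)$, and filling the gaps with zeros. Apply Lemma 9 to the resulting finite list. The coupling obtained does not depend on $k$.

Now fix $k$, take $N\ge k$, and let $h$ be the real or imaginary part of $\tilde h_w$, for a grid word of length $k$. Its terms of level at most $\ell$ lie among the first $CL^k2^\ell$ entries of the list. The sum of its other terms has norm at most $CL^k2^{-\ell/2}$, and vanishes for $\ell\ge kJ$. Consequently
$$\sum_j\sigma_j(h)^2\le C\sum_{\ell=0}^{kJ}L^k2^\ell\cdot L^{2k}2^{-\ell}\le CL^{3k+1}.$$
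Lemmas 7, 9 and 10 give, for every grid word of length at most $k$,
$$\|\operatorname{Tr}w(U)-N\tau_\rho(w)-\Gamma_\rho(w)\|_p\le CL^C/N.$$
There are at most $CN^{10k}$ such words, and $p\ge2\log N$. Taking the maximum over them multiplies the $L^p$ bound by at most $(CN^{10k})^{1/p}\le C$.

It remains to round arbitrary times to the grid, whose mesh is at most $N^{-10}$. By (6) and hypercontractivity, the Hilbert–Schmidt norm of $U_t-U_s$ has $L^q$ norm at most $C_q\sqrt{N|t-s|}$ for every $q$. So the $\frac13$-Hölder constant of $U$ is at most $C\sqrt N$ in $L^2$.

Rounding therefore changes $\operatorname{Tr}w(U)$, uniformly in $w$, by at most $CN^{3/2-10/3}$ in $L^2$. It changes $N\tau_\rho(w)$ by at most $CN^{-4}$, and $\Gamma_\rho(w)$ by at most $CN^{-10/3}$ in the same uniform sense. ∎

Theorem 8 and the regularity of $\mathsf m_r$ in $r$ show in particular that Brownian motion satisfies
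$$\|\mathcal E_k(U)\|_2\le C\big(|\rho-r|+N^{-1}\big).\tag{9}$$

## 5. The antithetic model

Suppose that $d_a\ge2$ for all $a$. Put $d'_a=\lfloor d_a/2\rfloor$ and $d''_a=d_a-d'_a$. Let $N',N''$ be the totals of these vectors and $\rho',\rho''$ their ratios. If the paths $U'$ and $U''$ have these dimension vectors, let $U'\oplus U''$ be the unitary path with blocks $U'(a,b)\oplus U''(a,b)$.

**Theorem 11.** *Assume that $d_a\ge\max(2,\kappa N)$ and $r_a\ge\kappa$ for all $a$. The Brownian motions $U'$ on $\mathbb U(N')$ and $U''$ on $\mathbb U(N'')$ can be coupled so that, for every $k$,*
$$\|\mathcal E_k(U'\oplus U'')\|_2\le C\Big(|\rho-r|+\frac{L^C}{N^2}\Big).$$
*In particular, one deterministic continuous path satisfies a bound of this form for every $k$.*

*Proof.* The entries of $\rho'$ and $\rho''$ are at least $\kappa/3$, and both vectors are within $C/N$ of $\rho$. The process $-\beta$ is also isonormal. Use Theorem 8 to couple $U'$ with $\beta$ and $U''$ with $-\beta$, and take $U'$ and $U''$ conditionally independent given $\beta$.

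Up to a remainder whose supremum over $|w|\le k$ has $L^2$ norm at most $CL^C/N$, we have
$$\operatorname{Tr}w(U'\oplus U'')=N'\tau_{\rho'}(w)+N''\tau_{\rho''}(w)+\Gamma_{\rho'}(w)-\Gamma_{\rho''}(w).$$
By (8), the Gaussian difference has $L^p$ norm at most $C\sqrt p/N$ for each word. The grid argument of Section 4.3 gives the same bound for its supremum in $L^2$.

Expand the first two terms around $\rho$. The linear terms cancel, because $N'\rho'+N''\rho''=N\rho$. Their sum is therefore $N\tau_\rho(w)+O(1/N)$, uniformly in $w$. Divide by $d_{a_1}$ and use $|\mathsf m_\rho(w)-\mathsf m_r(w)|\le C|\rho-r|$.

By Chebyshev's inequality, $\mathcal E_k$ exceeds $2^k$ times this bound with probability at most $4^{-k}$. Some continuous sample path avoids all these events. ∎

## 6. Lower bounds

A *Lévy model* is a process in $\mathbb U(N)$ with right-continuous paths, started at $I$, whose increments $U_s^{-1}U_t$ are independent and stationary. A *sum of Lévy models* is, in some orthonormal basis, a direct sum of any number of Lévy models of fixed dimensions. The summands may be coupled arbitrarily. The model of Theorem 11 is one of these.

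**Theorem 12.** *There is $c>0$, depending only on $n$, such that the following hold for every dimension vector and every ratio vector $r$.*

1. *Every path in $\mathbb U(N)$ satisfies $\mathcal E_2(U)\ge c\,|\rho-r|$.*
2. *Every path in $\mathbb U(N)$ satisfies $\mathcal E_2(U)\ge cN^{-3}$.*
3. *Every Lévy model satisfies $\|\mathcal E_4(U)\|_2\ge cN^{-1}$.*
4. *Every sum of Lévy models satisfies*
$$\mathbb E\,\mathcal E_{16}(U)\ge\sup_{|w|\le16}\big|d_{a_1}^{-1}\mathbb E\operatorname{Tr}w(U)-\mathsf m_r(w)\big|\ge cN^{-2}.$$

For $k\ge16$, it follows that (9) is optimal among Lévy models, and that Theorem 11 is optimal among their sums up to the logarithm. Since $\Gamma_\rho$ is centred, point 4 with $r=\rho$ also shows that the rate in Theorem 8 is optimal up to the logarithm.

Write $\operatorname{tr}=N^{-1}\operatorname{Tr}$. A diagonal block of a product $v(U)=U_{t_1}^{\epsilon_1}\cdots U_{t_k}^{\epsilon_k}$ is a sum of $n^{k-1}$ words. By freeness, their limiting values add up to $\tau(v(u))$. Hence
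$$|\operatorname{tr}v(U)-\tau(v(u))|\le n^{k-1}\mathcal E_k(U).\tag{10}$$
The same inequality holds with expected traces on both sides.

### 6.1. Arbitrary paths

*Proof of points 1 and 2.* For $a\ne b$, the words $U_1(a,b)U_1^{-1}(b,a)$ and $U_1^{-1}(b,a)U_1(a,b)$ have the same unnormalised trace. Their limiting normalised traces are $(1-e^{-1})r_b$ and $(1-e^{-1})r_a$. Thus
$$(1-e^{-1})\,|d_ar_b-d_br_a|\le N\mathcal E_2(U).$$
Since $\sum_b(d_ar_b-d_br_a)=d_a-Nr_a$, point 1 follows.

Point 2 is a rank argument, as in Welch [19]. Put $M=2N^2$, $t_j=j/M$ and
$$x_j=\sqrt M\,\big(e^{t_j/2}U_{t_j}-e^{t_{j-1}/2}U_{t_{j-1}}\big),\qquad1\le j\le M.$$
Let $S$ be the Gram matrix of the $x_j$ for $\operatorname{tr}$, and let $S_0$ be its free counterpart. Since $e^{(s+t)/2}\tau(u_s^*u_t)=e^{\min(s,t)}$, the matrix $S_0$ is diagonal with entries at least one.

The kernel of $S$ has dimension at least $N^2$. So the Hilbert–Schmidt norm of $S-S_0$ is at least $N$. By (10), every entry of $S-S_0$ is at most $4enM\mathcal E_2(U)$ in modulus. Therefore $N\le4enM^2\mathcal E_2(U)$. ∎

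### 6.2. Lévy models and their sums

*Proof of points 3 and 4.* For a Lévy model, the increments $z_j=U_{(j-1)/4}^{-1}U_{j/4}$, $1\le j\le4$, are independent and identically distributed. Put $\mu=e^{-1/8}$ and
$$y=(z_1-\mu)^*(z_2-\mu),\qquad Z=(z_3yz_3^*-\mu^2y)^*(z_4yz_4^*-\mu^2y).$$
These are fixed linear combinations of products of length at most $4$ and $16$ respectively.

In the free process, $\tau(y)=0$. If a unitary $z$ is free from $y$, then $\tau(zy^*z^*y)=|\tau(z)|^2\tau(y^*y)$. Apply this to $z_4^*z_3$, $z_3$ and $z_4^*$. We obtain
$$\tau(Z)=(\mu^4-2\mu^4+\mu^4)\,\tau(y^*y)=0.$$

In the matrix model, $z_1-\mu$ is a random vector in a Hilbert space of dimension $N^2$, with the scalar product given by $\operatorname{tr}$. Its norm is at least $1-\mu$. Let $\Sigma$ be its second moment operator. By independence,
$$\mathbb E|\operatorname{tr}y|^2=\operatorname{Tr}\Sigma^2\ge\frac{(\operatorname{Tr}\Sigma)^2}{N^2}\ge\frac{(1-\mu)^4}{N^2}.$$
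With (10), this proves point 3.

Next, let $x=\mathbb E[z_3yz_3^*\mid y]-\mu^2y$. Then $\operatorname{tr}x=(1-\mu^2)\operatorname{tr}y$, and independence gives
$$\mathbb E\operatorname{tr}Z=\mathbb E\operatorname{tr}(x^*x)\ge\mathbb E|\operatorname{tr}x|^2\ge\frac{(1-\mu^2)^2(1-\mu)^4}{N^2}.$$
For a sum of Lévy models, $\operatorname{tr}Z$ is a convex combination of the same quantity for the summands. Each summand has dimension at most $N$, so the lower bound persists whatever the coupling. The averaged form of (10) proves point 4. ∎

### 6.3. The optimal rate for rectangular extractions

Now let $\sim$ be equality and let $n\ge2$. Let $\mathcal E_k^{\rm opt}(N)$ be the infimum of the error over all dimension vectors of total $N$ and all paths in $\mathbb U(N)$. Put $\delta_N(r)=\min_{\mathsf d}|\mathsf d/N-r|$, the minimum being over the same vectors.

**Corollary 13.** *Fix $r$ and $k\ge2$. For all large $N$,*
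$$c\max\big(\delta_N(r),N^{-3}\big)\le\mathcal E_k^{\rm opt}(N)\le C\big(\delta_N(r)+L^CN^{-2}\big).$$

1. *For Lebesgue almost every $r$, we have $\mathcal E_k^{\rm opt}(N)=\delta_N(r)N^{o(1)}$ and*
$$\limsup_{N\to\infty}\frac{\log(1/\mathcal E_k^{\rm opt}(N))}{\log N}=\frac n{n-1}.$$
*If $n\ge3$, the factor $N^{o(1)}$ stays between two positive constants.*

2. *If $n=2$ and $r_1$ is a quadratic irrational, then $\mathcal E_k^{\rm opt}(N)\ge c_rN^{-2}$ for all $N\ge2$, and $\mathcal E_k^{\rm opt}(N)\le CL^CN^{-2}$ for infinitely many $N$.*

*Proof.* Since $\delta_N(r)\to0$, Theorem 11 applies to a minimising $\mathsf d$ for large $N$, with $\kappa=\frac12\min_ar_a$. Together with Theorem 12, this gives the first display.

Let $\eta>0$. The set of $r$ with $\delta_N(r)\le N^{-n/(n-1)-\eta}$ has measure $O(N^{-1-\eta(n-1)})$, which is summable. So almost every $r$ satisfies $\delta_N(r)\ge N^{-n/(n-1)-o(1)}$. For such $r$, the term $L^CN^{-2}$ is at most $\delta_N(r)N^{o(1)}$, and it is $o(\delta_N(r))$ if $n\ge3$.

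Dirichlet's theorem [16] gives $\delta_N(r)\le nN^{-n/(n-1)}$ for infinitely many $N$, for every $r$. This proves point 1 and the upper bound in point 2. The lower bound in point 2 follows from Liouville's inequality $|r_1-d/N|\ge c_rN^{-2}$ and Theorem 12. ∎

**Remark.** The lower bounds also hold over the two other division algebras of [7], because real and quaternionic unitary matrices are complex unitary matrices of at most twice the size. The numbers $\mathsf m_r(w)$ are real. So Theorem 11 gives a quaternionic model with the same error bound, through $\mathbb C\subset\mathbb H$. When all the $d_a$ are even and at least $4$, it gives a real one through $\mathbb U(N/2)\subset SO(N)$.
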